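# Self-Convergent Identification under Saturated Output Observations: An Exact Excitation Test and Logarithmic Regret for Bounded Inputs

Claude

*Autonomous unpublished manuscript*

***Abstract*— An estimator is self-convergent if it converges almost surely under every feedback law, though possibly to a wrong value. Weighted algorithms obtain this kind of stability at the cost of a factor $\log^{1+\delta}r_n$, where $r_n$ is the input energy. This paper studies how much of that cost is unavoidable. Suppose that the noise is Gaussian, there are at least two parameters, and the parameter set is bounded with nonempty interior. For positive nondecreasing $h$, a self-convergent estimator can be consistent for all bounded deterministic inputs with $r_n\to\infty$ and excitation of order at least $h(\log r_n)$ if and only if $\int_1^\infty h^2(t)t^{-2}dt=\infty$. The estimator attaining this threshold is not recursive. It allows general martingale difference noise of known law, and for bounded inputs it has $O(\log n)$ regret under arbitrary feedback.**

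## I. INTRODUCTION

Adaptive controllers are much easier to analyze when their parameter estimates settle down, whether or not the closed loop is excited. We study what this property costs for the system

$$y_{k+1}=\phi_k^T\theta+e_{k+1},\qquad s_{k+1}=S_k(y_{k+1}),\qquad k\ge0. \tag{1}$$

Here $\theta\in\mathbb R^m$ is unknown, $\phi_k$ is the regressor (input), $e_{k+1}$ is noise, and the output is observed through

$$S_k(x)=\begin{cases}L_k,&x<l_k,\\ x,&l_k\le x\le u_k,\\ U_k,&x>u_k.\end{cases} \tag{2}$$

The input energy and the excitation are measured by

$$r_n=16+\sum_{k<n}\|\phi_k\|^2,\qquad \lambda(n)=\lambda_{\min}\Big\{I+\sum_{k<n}\phi_k\phi_k^T\Big\}.$$

For linear observations and deterministic inputs, least squares (LS) is strongly consistent as soon as $\lambda(n)\to\infty$ [6]; see [7] for generalized linear models. Under feedback, $\log r_n=o(\lambda(n))$ suffices, and this cannot be weakened to $O(\lambda(n))$ for LS [8]. A related finite-sample lower bound for arbitrary estimators is given in [11]. With Gaussian noise, LS converges for almost every parameter [9], but it can fail to converge on the exceptional set [10].

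Guo [4] removed the exceptional set by showing that weighted LS is self-convergent. His weights obey a summability condition that admits $\log^{1+\delta}r_n$ and excludes $\log r_n$. Zhang and Guo [1] used these weights for (1)–(2). They obtained bounded estimates without projection, and vanishing average regret for possibly unbounded inputs. For bounded inputs, their error bound reads

$$\|\hat\theta_n-\theta\|^2=O\big(\log^{1+\delta}r_n/\lambda(n)\big)\quad\text{a.s.} \tag{3}$$

The same factor appears in the recent self-convergent nonlinear algorithm of [5]. The projected algorithms of [2], [3] achieve $\delta=0$, but their convergence theorems require excitation.

Remark 3 of [1] presents the extra factor as the cost of stability for one algorithm. We ask how far (3) can be improved by *any* self-convergent estimator, and obtain two answers.

First, $\delta$ can be removed. We construct a self-convergent estimator which, for bounded inputs under arbitrary feedback, satisfies (3) with $\delta=0$ and has regret $O(\log n)$.

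Second, a cost remains even for bounded deterministic inputs. For $m\ge2$, Gaussian noise and a bounded parameter set with nonempty interior, the critical exponent in (3) on such inputs is $1/2$. More precisely, excitation of order $(\log r_n)^{1/2}(\log\log r_n)^{-a}$ is enough for self-convergent, consistent estimation exactly when $a\le1/2$. Thus the exceptional set of LS cannot be removed without losing part of its open-loop consistency.

Several ingredients have precedents. Our test statistic is a quadratic form with its diagonal deleted, as in inference with many weak instruments [12], where a square-root threshold also occurs. Our update is a projected quasi-Newton step as in [2], and projection onto confidence sets is used in [13]. The lower bound combines nearly collinear regressors, like those in the example of [8], with the random-sign priors of minimax testing [14].

Section II gives the assumptions, Section III the algorithm and results, and Section IV the proofs. Section V contains an example, and Section VI concludes.

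## II. NOTATIONS AND ASSUMPTIONS

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_V^2=x^TVx$. For an integer $M\ge1$, $\lambda_M(n)$ is defined like $\lambda(n)$, using only the regressors with $\|\phi_k\|\le M$. The letters $c,C$ denote positive finite constants that may change from line to line. In pathwise statements they may depend on the path and on $M$.

For the positive results we use the setting of [1].

*Assumption 1:* The regressors are adapted to a filtration $\{\mathscr F_k\}$, and $\theta$ lies in a known bounded set $D$. We fix a ball $\mathcal B=\{x:\|x\|\le B\}$ containing $D$.

*Assumption 2:* The thresholds are known and adapted, and $l_k-c_0\le L_k\le l_k\le u_k\le U_k\le u_k+c_0$ for some a.s. finite $c_0$.

*Assumption 3:* The noise is a martingale difference sequence with $\sup_k\mathbb E[|e_{k+1}|^\eta\mid\mathscr F_k]<\infty$ a.s. for some $\eta>2$. The functions $G_k(x)=\mathbb E[S_k(x+e_{k+1})\mid\mathscr F_k]$ are known and differentiable. On each bounded interval, $G_k'$ has positive lower and finite upper bounds that are uniform in $k$.

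Since $|S_k(x+e)-S_k(x)|\le|e|+(l_k-L_k)+(U_k-u_k)$, the innovations $w_{k+1}=s_{k+1}-G_k(\phi_k^T\theta)$ satisfy

$$\mathbb E[w_{k+1}\mid\mathscr F_k]=0,\qquad \sup_k\mathbb E[|w_{k+1}|^\eta\mid\mathscr F_k]<\infty\quad\text{a.s.} \tag{4}$$

An *estimator* $\hat\theta_n$ is a measurable function of $(\phi_k,s_{k+1},S_k,G_k)_{k<n}$. It is *self-convergent* if it has a finite limit a.s. whenever Assumptions 1–3 hold. As in [1], its regret is $R_k=[\phi_k^T(\theta-\hat\theta_k)]^2$.

The system is *exogenous* if all $\phi_k$ and $G_k$ are $\mathscr F_0$-measurable. For i.i.d. noise and fixed thresholds, this covers every input process independent of the noise, however correlated or nonstationary.

An *envelope* is a nondecreasing function $h:(0,\infty)\to(0,\infty)$. The decisive condition on it will be

$$\int_1^\infty\frac{h^2(t)}{t^2}\,dt=\infty. \tag{5}$$

## III. MAIN RESULTS

### A. Algorithm

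Fix an envelope satisfying (5), for instance $h(t)=\sqrt t$. For each level $M=1,2,\dots$, which we suppress in the notation, let

$$z_k=\frac{\phi_k}{M}\mathbf 1\{\|\phi_k\|\le M\},\qquad V_n=I+\sum_{k<n}z_kz_k^T,\qquad \tau_i=\inf\{n:\log\det V_n\ge i\},\quad i\ge1.$$

For a real sequence $\rho=(\rho_k)$, put

$$X_n(\rho)=\sum_{k<n}z_k\rho_k,\qquad Q_n(\rho)=2\sum_{k<n}\rho_k\,z_k^TV_{k+1}^{-1}X_k(\rho).$$

Thus $Q_n$ correlates each term with a linear prediction made from earlier terms. For $\vartheta\in\mathcal B$, let $q_i(\vartheta)$ be $Q_{\tau_i}$ evaluated at the residuals $\rho_k=s_{k+1}-G_k(\phi_k^T\vartheta)$. Define

$$\omega_i=\frac{h(i/m)}{i^2},\qquad H_N=\sum_{i\le N}i^2\omega_i^2,\qquad N_p=\min\{N:H_N\ge p^4\}.$$

By (5), $H_N\to\infty$. We use two families of tests for $\vartheta$:

$$q_i(\vartheta)\le M\sqrt i\,\log(i+1),\qquad i\ge1, \tag{6}$$

$$\sum_{i\le N_p}\omega_iq_i(\vartheta)\le MH_{N_p}^{3/4},\qquad p\ge1. \tag{7}$$

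They are issued at times $\max(M,\tau_i)$ and $\max(M,\tau_{N_p})$, respectively, if these are finite. Only finitely many tests are issued at each time. The *acceptance set* of a test is the convex hull of the points of $\mathcal B$ that satisfy it. It is compact.

*Algorithm 1:* Start with $K_0=D_0=\mathcal B$, $\hat\theta_0=0$, $P_0=I$ and an empty list of hyperplanes. At time $n=k+1$, perform the following steps.

1. **Test.** Let $K_n$ be the intersection of $K_{n-1}$ with the acceptance sets issued at time $n$. If it is empty, *reset* $K_n=\mathcal B$.

2. **Slice.** Remove hyperplanes from the end of the list until $K_n$ and the remaining hyperplanes have a nonempty intersection. If $n=2^{2^j}$ for some integer $j\ge0$ and this intersection is not a single point, take the first coordinate in which its range is widest. Append the hyperplane that fixes this coordinate at the midpoint of that range. Let $D_n$ be the intersection of $K_n$ with the listed hyperplanes.

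3. **Update.** With $\beta_k=\inf_{|x|\le B\|\phi_k\|}G_k'(x)$ and $P_{k+1}^{-1}=P_k^{-1}+\beta_k^2\phi_k\phi_k^T$, set
$$\hat\theta_{k+1}=\Pi_{k+1}\big\{\hat\theta_k+\beta_kP_{k+1}\phi_k[s_{k+1}-G_k(\phi_k^T\hat\theta_k)]\big\},$$
where $\Pi_{k+1}$ is the projection onto $D_{k+1}$ in the norm $\|\cdot\|_{P_{k+1}^{-1}}$.

Each $D_n$ is nonempty, compact and convex. The listed hyperplanes fix distinct coordinates, so there are at most $m$ of them.

### B. Global convergence results

The analysis rests on the following properties of the tests.

*Lemma 1:* Under Assumptions 1–3, the following hold almost surely.

(a) The true parameter satisfies all but finitely many of the issued tests, over all levels together, even with absolute values on the left of (6) and (7).

(b) For each $M$, uniformly in $\vartheta\in\mathcal B$ and in $i$ with $\tau_i<\infty$,
$$q_i(\vartheta)\ge c\|\vartheta-\theta\|_{V_{\tau_i}}^2-Ci.$$

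(c) If the system is exogenous, then with the same uniformity,
$$q_i(\vartheta)-q_i(\theta)\ge c\|\vartheta-\theta\|_{V_{\tau_i}}^2-C\log^2(i+1).$$

*Theorem 1:* Under Assumptions 1–3, the estimates of Algorithm 1 converge a.s., and for every $M$,

$$\|\hat\theta_n-\theta\|^2=O\big(\log r_n/\lambda_M(n)\big)\quad\text{a.s.} \tag{8}$$

Moreover,

$$\sum_{k<n}R_k=O(\log n)\quad\text{a.s. on }\Big\{\sup_k\|\phi_k\|<\infty\Big\}. \tag{9}$$

If $\sum_{k<n}\|\phi_k\|^\alpha=O(n)$ a.s. for some $\alpha>2$, then $\sum_{k<n}R_k=o(n)$ a.s.

*Theorem 2:* Suppose that Assumptions 1–3 hold and the system is exogenous. Then, for every $M$, Algorithm 1 satisfies

$$\|\hat\theta_n-\theta\|^2=O\left(\frac{\sqrt{\log r_n}\,\log\log r_n}{\lambda_M(n)}\right)\quad\text{a.s.} \tag{10}$$

Furthermore, $\hat\theta_n\to\theta$ a.s. on the event that $r_n\to\infty$ and $h(\log r_n)=O(\lambda_M(n))$ for some $M$.

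*Remark 1:* For bounded inputs, $\lambda_M=\lambda$ when $M$ is large. In general,
$$\lambda_M(n)\ge\lambda(n)-M^{2-\alpha}\sum_{k<n}\|\phi_k\|^\alpha.$$
Hence, under the persistent excitation and moment conditions of [1, Corollary 1], (8) gives that result with $\delta=0$.

### C. A matching lower bound

The next theorem applies to every estimator. It allows $D$ to be unbounded and $S_k$ to be the identity.

*Theorem 3:* Let $m\ge2$, let $D$ have nonempty interior $D^\circ$, let the $S_k$ be deterministic, and let the noise be i.i.d. $N(0,1)$. Let $h$ be an envelope for which (5) fails. Suppose that $\hat\theta_n\to\theta$ in probability for every $\theta\in D$ and every deterministic input satisfying

$$\|\phi_k\|^2\le2,\qquad r_n\to\infty,\qquad h(\log r_n)=o(\lambda(n)). \tag{11}$$

Then there is a single deterministic feedback law $\phi_k=F_k(s_1,\dots,s_k)$, whose inputs always satisfy (11), with the following property. For every $\theta$ in a dense $G_\delta$ subset of $D^\circ$, almost surely every point of $D^\circ$ is a limit point of $\{\hat\theta_n\}$.

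*Corollary 1:* Let $m\ge2$, let $D$ be bounded with nonempty interior, let the noise be i.i.d. $N(0,1)$, and let the thresholds be finite constants with $L<U$. For an envelope $h$, the following are equivalent:

1. Some self-convergent estimator is strongly consistent for every $\theta\in D$ and every bounded deterministic input with $r_n\to\infty$ and $h(\log r_n)=O(\lambda(n))$.
2. Condition (5) holds.

*Remark 2:* In this setting, Theorem 3 with $h(t)=t^a$ shows that no self-convergent estimator satisfies (3) with an exponent $0\le a<1/2$ on all bounded deterministic inputs. By (10), every exponent $a>1/2$ is attainable on these inputs. When $D=\mathbb R^m$, Theorem 3 rules out even boundedness of the estimates.

## IV. PROOF OF MAIN RESULTS

We use the following known facts.

*Lemma 2:*

(i) ([8], [15].) Let $w$ satisfy (4), let $x_k\in\mathbb R^m$ and $f_k\in\mathbb R$ be adapted, and put $\Sigma_n=I+\sum_{k<n}x_kx_k^T$. Then $\sum_{k<n}x_k^T\Sigma_{k+1}^{-1}x_k\le\log\det\Sigma_n$, and almost surely
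$$\Big\|\sum_{k<n}x_kw_{k+1}\Big\|_{\Sigma_n^{-1}}^2+\sum_{k<n}x_k^T\Sigma_{k+1}^{-1}x_k\,w_{k+1}^2=O(1+\log\det\Sigma_n),$$
$$\sum_{k<n}f_kw_{k+1}=o\Big(\sum_{k<n}f_k^2\Big)+O(1).$$

(ii) (Freedman [16].) Consider a sum of martingale differences bounded by $b$, with total conditional variance at most $v$. Its absolute value exceeds $x$ with probability at most $2\exp\{-x^2/(2v+2bx)\}$.

(iii) (Hardy's inequality in dual form [17].) For $a_i\ge0$,
$$\sum_{j\ge1}\Big(\sum_{i\ge j}a_i\Big)^2\le4\sum_{i\ge1}i^2a_i^2.$$

### A. Proof of Lemma 1

We write $w$ for the sequence $(w_{k+1})_{k\ge0}$ and set
$$d_k(\vartheta)=[G_k(\phi_k^T\theta)-G_k(\phi_k^T\vartheta)]\mathbf 1\{\|\phi_k\|\le M\}.$$
Indices with $z_k=0$ do not enter $Q_n$, so $q_i(\vartheta)=Q_{\tau_i}(w+d(\vartheta))$.

We may assume that the conditional moments of $w_{k+1}$ of orders $2$ and $\eta$ are at most a deterministic $\Gamma\ge1$. Indeed, multiply $w_{k+1}$ by $\mathbf 1\{\mathbb E[|w_{k+1}|^\eta\mid\mathscr F_k]\le\Gamma\}$, keeping $z$ and $d$ unchanged. By (4), this changes nothing on an event whose probability tends to one as $\Gamma\to\infty$.

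**The quadratic form.** Let $\gamma_k=z_k^TV_{k+1}^{-1}z_k<1$ and $f_k(\rho)=z_k^TV_{k+1}^{-1}X_k(\rho)$. Expand $\|X_{k+1}\|^2_{V_{k+1}^{-1}}$, use
$$V_k^{-1}-V_{k+1}^{-1}=\frac{V_{k+1}^{-1}z_kz_k^TV_{k+1}^{-1}}{1-\gamma_k},$$
and sum over $k$. This gives

$$|\rho|_n^2:=Q_n(\rho)+\sum_{k<n}\gamma_k\rho_k^2=\|X_n(\rho)\|_{V_n^{-1}}^2+\sum_{k<n}\frac{f_k(\rho)^2}{1-\gamma_k}. \tag{12}$$

Thus $|\rho|_n^2=\rho^TA\rho$ for a positive semidefinite $n\times n$ matrix $A$ with diagonal $(\gamma_k)$. Also $Q_n(\rho)=\rho^TA_0\rho$, where $A_0=A-\operatorname{diag}(\gamma_k)$.

By (12), $\sum f_k^2\le|\rho|_n^2$. Hence $|\rho|_n^2\le2\|\rho\||\rho|_n+\|\rho\|^2$, and so $|\rho|_n\le3\|\rho\|$. Together with the Cauchy–Schwarz inequality for $A$, this yields

$$\|A\rho\|\le3|\rho|_n,\qquad \|A_0\rho\|\le10\|\rho\|,\qquad |(A_0\rho)_k|\le4\sqrt{\gamma_k}\,\|\rho\|. \tag{13}$$

Since $\|z_k\|\le1$, the increments of $\log\det V_n$ are at most $\log2$. Lemma 2(i) therefore gives $\sum_{k<\tau_i}\gamma_k\le i+1$.

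Now select any $N$ indices. Deleting all other $z_k$ can only increase the selected $\gamma_k$, so their sum is at most $m\log(1+N)$. The $N$th largest $\gamma_k$ is thus at most $m\log(1+N)/N$, and

$$\sum_k\gamma_k^a\le C(m,a)\quad\text{for every }a>1. \tag{14}$$

**Proof of (a).** The process $Q_n(w)$ is a square-integrable martingale with increments $2f_k(w)w_{k+1}$. Let $\tau=\min(n,\tau_i)$. By (12),
$$\mathbb EQ_\tau(w)^2\le4\Gamma\,\mathbb E|w|_\tau^2=4\Gamma\,\mathbb E\sum_{k<\tau}\gamma_kw_{k+1}^2\le4\Gamma^2(i+1).$$
Hence $Y_i=\lim_nQ_{\min(n,\tau_i)}(w)$ is a martingale in $i$, with $\mathbb EY_i^2\le8\Gamma^2i$. It equals $q_i(\theta)$ when $\tau_i<\infty$.

By Doob's inequality, the probability that $|Y_i|>M\sqrt i\log(i+1)$ for some $i\in[2^{j-1},2^j)$ is $O(M^{-2}j^{-2})$. By Lemma 2(iii),
$$\mathbb E\Big(\sum_{i\le N}\omega_iY_i\Big)^2\le8\Gamma^2\sum_{i,i'\le N}\omega_i\omega_{i'}\min(i,i')=8\Gamma^2\sum_{j\le N}\Big(\sum_{i=j}^N\omega_i\Big)^2\le32\Gamma^2H_N.$$
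So the two-sided version of (7) fails at $\theta$ with probability at most $32\Gamma^2M^{-2}p^{-2}$. These bounds are summable over $(M,j)$ and $(M,p)$, respectively. The Borel–Cantelli lemma proves (a).

**Proof of (b).** Fix $M$. Write $n=\tau_i$, $d=d(\vartheta)$ and $t=\|\theta-\vartheta\|_{V_n}$. Part (a), Lemma 2(i) and (12) give

$$|w|_n^2+\sum_{k<n}\gamma_kw_{k+1}^2\le Ci. \tag{15}$$

By Assumption 3, $d_k=g_kz_k^T(\theta-\vartheta)$ with $c\le g_k\le C$. Thus $\max_k|d_k|\le C$ and $\|d\|\le Ct$. Since $\|\theta-\vartheta\|^2\le2Bt$, (12) also gives
$$t|d|_n\ge(\theta-\vartheta)^TX_n(d)\ge c\big(t^2-\|\theta-\vartheta\|^2\big)\ge ct(t-2B).$$
Using (14) for the second inequality below, we obtain

$$|d|_n^2\ge ct^2-C,\qquad \sum_{k<n}\gamma_kd_k^2\le\max_k|d_k|\,\|d\|\Big(\sum_k\gamma_k^2\Big)^{1/2}\le Ct. \tag{16}$$

Part (b) follows from (15), (16) and
$$Q_n(w+d)\ge\tfrac12|d|_n^2-|w|_n^2-2\sum_{k<n}\gamma_k(w_{k+1}^2+d_k^2).$$

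**Proof of (c).** If $t>i$, then (b) and (15) give $q_i(\vartheta)-q_i(\theta)\ge ct^2-Ct$, which suffices. In general, (16) gives
$$q_i(\vartheta)-q_i(\theta)=Q_n(d)+2d^TA_0w\ge ct^2-C(1+t)+2d^TA_0w.$$
It therefore remains to prove

$$|d^TA_0w|\le C(1+t)\log(i+1)\quad\text{whenever }t\le i. \tag{17}$$

Condition on $\mathscr F_0$. By exogeneity, $\tau_i$, $A_0$ and $d(\vartheta)$ are then deterministic. Let $w'_{k+1}$ be $w_{k+1}\mathbf 1\{\gamma_kw_{k+1}^2\le1\}$ minus its conditional mean given $\mathscr F_k$, and put $w''=w-w'$. By (14),
$$\mathbb E\sum_k\sqrt{\gamma_k}\,|w''_{k+1}|\le2\Gamma\sum_k\gamma_k^{\eta/2}<\infty.$$
So (13) gives $|d^TA_0w''|\le C\|d\|$ a.s., uniformly in $i$ and $\vartheta$.

For fixed $\vartheta$, (13) shows that $d^TA_0w'$ is a sum of martingale differences bounded by $8\|d\|$, with total conditional variance at most $100\Gamma\|d\|^2$. The set $\{\vartheta\in\mathcal B:t\le i\}$ has a $1/i$-net in $\|\cdot\|_{V_n}$ with at most $(1+2i^2)^m$ points. Lemma 2(ii), a union bound and the Borel–Cantelli lemma give
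$$|d^TA_0w'|\le C\|d\|\log(i+1)$$
on all these nets. Thus (17) holds on the nets.

Finally, $\|d(\vartheta)-d(\vartheta')\|\le C\|\vartheta-\vartheta'\|_{V_n}$, and $\|A_0w\|\le C\sqrt i$ by (13) and (15). Moving to the nearest net point therefore changes $d^TA_0w$ by at most $C/\sqrt i$. This proves (17). ∎

### B. Proof of Theorem 1

By Lemma 1(a), all sufficiently late acceptance sets contain $\theta$. A reset after that time puts $\theta$ into $K_n$ permanently. Hence there are only finitely many resets. From some time $n_0\ge2$ on, the sets $K_n$ decrease and lie in every newly issued acceptance set.

**Error bound.** Fix $M$. By Lemma 1(b), the points satisfying (6) lie in the ellipsoid $\|\vartheta-\theta\|^2_{V_{\tau_i}}\le Ci$, and so does their convex hull.

For $\tau_i\le n<\tau_{i+1}$ we have $V_n\ge V_{\tau_i}$ and $\det V_n\le3\det V_{\tau_i}$. Hence $V_n\le3V_{\tau_i}$. Also $i\le m\log r_n$. Therefore

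$$\sup_{\vartheta\in K_n}\|\vartheta-\theta\|_{V_n}^2=O(\log r_n). \tag{18}$$

If some $\tau_i$ is infinite, then $V_n$ is bounded and (18) is trivial. Since $\hat\theta_n\in K_n$ and $\lambda_{\min}\{V_n\}\ge M^{-2}\lambda_M(n)$, (8) follows.

**Self-convergence.** Let $\ell_n$ be the length of the list after the removals at time $n$, and let $\ell=\liminf\ell_n$. Eventually the first $\ell$ hyperplanes never change. Their intersections $E_n$ with $K_n$ decrease to a nonempty compact convex set $E$, and $\hat\theta_n\in E_n$. It suffices to show that $E$ is a single point.

Suppose instead that its widest coordinate range has length $a>0$. For large $n$, the endpoints of each coordinate range of $E_n$ are within $a/4$ of those of $E$. Take such an $n$ with $\ell_n=\ell$, and let $n'\ge n$ be the next time of the form $2^{2^j}$.

At time $n'$, a hyperplane is appended in position $\ell+1$. It bisects a coordinate range of $E_{n'}$ of length at least $a$. The midpoint therefore belongs to the corresponding range of $E$, so the hyperplane meets $E$. Consequently it is never removed, which contradicts the definition of $\ell$. Thus $E=\{\bar\theta\}$ and $\hat\theta_n\to\bar\theta$.

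**Logarithmic regret.** Suppose that $\sup_k\|\phi_k\|\le M$. Then $c\le\beta_k\le C$, $P_n^{-1}\le CV_n$ and $r_n=O(n)$. Put
$$x_k=\beta_k\phi_k,\qquad \varepsilon_k=x_k^T(\theta-\hat\theta_k),\qquad \pi_k=x_k^TP_{k+1}x_k,$$
and $\psi_k=G_k(\phi_k^T\theta)-G_k(\phi_k^T\hat\theta_k)$. The mean value theorem gives $\psi_k\varepsilon_k\ge\varepsilon_k^2$ and $|\psi_k|\le C|\varepsilon_k|$.

Let $v\in D_{k+1}$ and $\nu_k=x_k^T(\theta-v)$. Since the projection is nonexpansive,

$$\begin{aligned}
&\|\hat\theta_{k+1}-v\|^2_{P_{k+1}^{-1}}-\|\hat\theta_k-v\|^2_{P_k^{-1}}\\
&\quad\le(\nu_k-\varepsilon_k)^2+2(\nu_k-\varepsilon_k)(\psi_k+w_{k+1})+\pi_k(\psi_k+w_{k+1})^2\\
&\quad\le-\tfrac12\varepsilon_k^2+C\nu_k^2+2(\nu_k-\varepsilon_k)w_{k+1}+\pi_k(\psi_k+w_{k+1})^2.
\end{aligned} \tag{19}$$

Cut $[n_0,n]$ at each time that immediately precedes a removal. On a resulting piece $[a,b]$ we have $D_{a+1}\supseteq\dots\supseteq D_b$. We may therefore sum (19) over $a\le k<b$ with $v=\hat\theta_b$. By (18) at times $a$ and $b$,
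$$\|\hat\theta_a-v\|^2_{P_a^{-1}}+\sum_{k=a}^{b-1}\nu_k^2\le C\log b.$$
With $W_j=\sum_{k<j}x_kw_{k+1}$, Lemma 2(i) and (18) also give
$$\Big|\sum_{k=a}^{b-1}\nu_kw_{k+1}\Big|\le\|\theta-v\|_{P_b^{-1}}\big(\|W_a\|_{P_a}+\|W_b\|_{P_b}\big)\le C\log b.$$

At most $m$ removals occur between consecutive times $2^{2^j}$. Hence the sum of $\log b$ over all pieces is $O(\log n)$, by a geometric series. Adding the pieces,
$$\tfrac12\sum_{k=n_0}^{n-1}\varepsilon_k^2\le O(\log n)-2\sum_{k=n_0}^{n-1}\varepsilon_kw_{k+1}+\sum_{k<n}\pi_k(\psi_k+w_{k+1})^2.$$
Since $\psi_k$ is bounded, Lemma 2(i) bounds the right side by $O(\log n)+o(\sum_{k<n}\varepsilon_k^2)$. As $R_k=\varepsilon_k^2/\beta_k^2$, this proves (9).

**Unbounded inputs.** For every $M$,
$$\sum_{k<n}R_k\le2\sum_{k<n}\|\phi_k\|^2\|\hat\theta_k-\bar\theta\|^2+2M^2\|\bar\theta-\theta\|_{V_n}^2+8B^2M^{2-\alpha}\sum_{k<n}\|\phi_k\|^\alpha.$$
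The moment condition gives $r_n=O(n)$, so the first term is $o(n)$. The second is $O(\log n)$ by (18), since $\bar\theta\in K_n$ for large $n$. Divide by $n$, let $n\to\infty$, and then let $M\to\infty$. ∎

### C. Proof of Theorem 2

By Lemma 1(a) and (c), every point satisfying (6) obeys
$$\|\vartheta-\theta\|^2_{V_{\tau_i}}\le C\sqrt i\log(i+1).$$
The argument leading to (18) now gives (10).

Suppose next that $r_n\to\infty$ and $h(\log r_n)=O(\lambda_M(n))$. Condition (5) forces $h$ to be unbounded, so all $\tau_i$ at level $M$ are finite. Since $\log r_{\tau_i}\ge i/m$, we have $\lambda_{\min}\{V_{\tau_i}\}\ge c\,h(i/m)$.

Multiply Lemma 1(c) by $\omega_i$ and sum over $i\le N=N_p$. For large $p$, every $\vartheta$ satisfying (7) then obeys
$$cH_N\|\vartheta-\theta\|^2\le2MH_N^{3/4}+C\sum_{i\le N}\omega_i\log^2(i+1)\le2MH_N^{3/4}+CH_N^{1/2},$$
by Lemma 1(a) and the Cauchy–Schwarz inequality. These acceptance sets therefore shrink to $\theta$, and so does $K_n$. ∎

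### D. Proof of Theorem 3

We construct a feedback law under which the data are almost indistinguishable from open-loop data generated by another parameter. A consistent estimator must then move toward that parameter.

**Step 1: A family of inputs.** Since (5) fails, $\sum_jh^2(3j)/j^2<\infty$. Choose a positive nondecreasing sequence $g_j$ with $g_j/h(3j)\to\infty$ and $\sum_jg_j^2/j^2<\infty$. Define $\kappa_j>0$ by
$$\kappa_j^2=\sum_{i\ge j}g_i/i^2,$$
scaling $g$ so that $\kappa_1\le1$. Then $\kappa_j$ decreases, and by Lemma 2(iii) and the monotonicity of $g$,

$$\sum_j\kappa_j^4<\infty,\qquad j\kappa_j^2\ge g_j. \tag{20}$$

Divide time into blocks $[n_j,n_{j+1})$, where $n_1=0$ and $n_{j+1}=n_j+(m-1)4^j$. Note that $n_{j+1}\le2m4^j$.

A *stage* is a finite or infinite run of at least two consecutive blocks. It has an orthonormal basis $v_1,\dots,v_m$ and signs $\xi_j=\pm1$. If its first block is $J$, set
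$$x_J=0,\qquad x_{j+1}=x_j+\xi_j\kappa_j2^{-j}.$$
In block $j$, each of the $m-1$ inputs $v_1+x_jv_2,\ v_3,\dots,v_m$ is applied $4^j$ times, in a fixed order.

We claim that every concatenation of stages satisfies (11). First, $|x_j|\le1$, so $1\le\|\phi_k\|^2\le2$.

Next, suppose that blocks $i$ and $i+1$ belong to one stage. The Gram matrix of $(1,x_i)$ and $(1,x_{i+1})$ has determinant $\kappa_i^24^{-i}$ and trace at most $4$. These two blocks therefore contribute at least $\kappa_i^2I/4$ to $\sum\phi_k\phi_k^T$.

Of any two successive pairs of adjacent blocks, at least one lies within a stage, and each block belongs to at most two pairs. Thus, for $n$ in a late block $j$,
$$\lambda(n)\ge cj\kappa_j^2\ge cg_j,\qquad \log r_n\le3j.$$
This proves the claim.

**Step 2: Steering the estimator.**

*Lemma 3:* Under the hypotheses of Theorem 3, let $\theta,\theta^*\in D^\circ$ and $\epsilon>0$. There is $J_0=J_0(\theta,\theta^*,\epsilon)$ with the following property. Suppose that a randomized feedback law produces complete stages, with prescribed lengths and bases, up to time $n_J$, where $J\ge J_0$. Then it can be continued by one infinite stage so that, under $\theta$,
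$$\mathbb P(\|\hat\theta_n-\theta^*\|<\epsilon)\ge1-\epsilon\quad\text{for all large }n.$$

*Proof:* Put $b=\|\theta^*-\theta\|$, and choose the basis so that $\theta^*=\theta+bv_2$.

Define an auxiliary law $\mathbb Q$ as follows. The data before time $n_J$ come from the given feedback law and the parameter $\theta$. The signs $\xi_j$, $j\ge J$, are independent fair signs, independent of those data. All later observations are generated with fresh noise and the parameter
$$\theta'=\theta^*-bx_\infty v_1,\qquad x_\infty=\lim_jx_j.$$

In block $j$, the difference $\phi_k^T(\theta'-\theta)$ is zero for the inputs $v_3,\dots,v_m$. For the remaining input it equals
$$\Delta_j=b(x_j-x_\infty),\qquad |\Delta_j|\le\delta_j:=2b\kappa_j2^{-j}.$$
Also $\|\theta'-\theta^*\|\le\delta_J$. Take $J$ so large that $\delta_J<\min(1,\epsilon/2)$ and $\theta'\in D$ for all choices of signs.

*Consistency under $\mathbb Q$.* Let $p_{k,x}$ denote the law of $S_k(x+e_{k+1})$. For fixed $k$, these laws are mutually absolutely continuous.

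Fix the new signs, and restrict to one of the finitely many possible input strings before $n_J$. The whole input is then a deterministic sequence satisfying (11). The restricted law of the data is absolutely continuous with respect to the open-loop law with this input and parameter $\theta'$, because the two differ only in the first $n_J$ observations.

Absolute continuity preserves convergence in probability. Summing over the strings and applying dominated convergence over the signs, we get $\hat\theta_n\to\theta'$ in $\mathbb Q$-probability. Hence

$$\mathbb Q(\|\hat\theta_n-\theta^*\|<\epsilon)\to1. \tag{21}$$

*The feedback law.* At the end of block $j$, draw $\xi_j$ from its $\mathbb Q$-conditional distribution given the data observed so far. Let $\mathbb P$ be the resulting closed-loop law, with parameter $\theta$ throughout.

The laws $\mathbb P$ and $\mathbb Q$ have the same conditional distributions for the inputs. Let $\mathcal G_k=\sigma(\phi_0,s_1,\dots,s_k,\phi_k)$. By the chain rule, the Kullback–Leibler divergence of $\mathbb Q$ from $\mathbb P$, for the data on any finite horizon, is at most

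$$\sum_{k\ge n_J}\mathbb E_{\mathbb Q}\,\mathrm{KL}\big(\mathbb Q(s_{k+1}\in\cdot\mid\mathcal G_k)\,\big\|\,p_{k,\phi_k^T\theta}\big). \tag{22}$$

We need two Gaussian estimates. By data processing, $\mathrm{KL}(p_{k,x}\|p_{k,x'})\le(x-x')^2/2$. Next, let $\Delta$ be random with $|\Delta|\le\delta\le1$, and let $\Delta'$ be an independent copy. Data processing and $\mathrm{KL}\le\chi^2$ give

$$\mathrm{KL}(\mathbb Ep_{k,x+\Delta}\,\|\,p_{k,x})\le\mathbb E\exp(\Delta\Delta')-1\le(\mathbb E\Delta)^2+\delta^4. \tag{23}$$

Fix $k$ in block $j$. Let $\mathcal A_j$ be generated by the data before $n_J$ and by $\xi_J,\dots,\xi_{j-1}$. Then $\mathcal G_k$ is generated by $\mathcal A_j$ and the observations $s_{n_J+1},\dots,s_k$. Under $\mathbb Q$, the variable $\Delta_j$ has mean zero and is independent of $\mathcal A_j$.

Given $\mathcal A_j$ and $\Delta_j$, these observations are independent. Each of their location parameters is an $\mathcal A_j$-measurable number plus either $\Delta_j$ or $0$. Comparing with their law at $\Delta_j=0$, we see that their conditional mutual information with $\Delta_j$, given $\mathcal A_j$, is at most $k\delta_j^2/2$.

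This information equals the expected divergence of the law of $\Delta_j$ given $\mathcal G_k$ from its prior law. Pinsker's inequality therefore yields
$$\mathbb E_{\mathbb Q}\big(\mathbb E_{\mathbb Q}[\Delta_j\mid\mathcal G_k]\big)^2\le2\delta_j^2\cdot\frac{k\delta_j^2}{2}=k\delta_j^4.$$
By (23), the $k$th term of (22) is at most $(k+1)\delta_j^4$. Thus (22) is at most
$$\sum_{j\ge J}n_{j+1}^2\delta_j^4\le64m^2b^4\sum_{j\ge J}\kappa_j^4.$$

By (20), this is at most $\epsilon^2/2$ for large $J$, whatever the earlier feedback law. Pinsker's inequality then bounds the total variation distance on every finite horizon by $\epsilon/2$. Together with (21), this proves the lemma. ∎

**Step 3: Concatenation.** Let $Z$ be a countable dense subset of $D^\circ$. List pairs $(\theta_q,\theta_q^*)\in Z^2$, $q\ge1$, so that each pair occurs infinitely often.

Begin with a sufficiently long stage having fixed signs. Then apply Lemma 3 successively to $(\theta_q,\theta_q^*,2^{-q})$. End stage $q$, after at least two blocks, at a block boundary $T_q$ so late that the conclusion of the lemma holds at $T_q$ and the next stage is allowed to start.

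By the Borel–Cantelli lemma, for each $\theta\in Z$, almost surely every point of $Z$ is a limit point of $\{\hat\theta_n\}$. Realize the randomization by a sequence of uniform variables independent of the noise. Since $Z$ is countable, Fubini's theorem lets us fix one realization for which this conclusion holds for all $\theta\in Z$. The feedback law is now deterministic.

Under this law, the divergence between the first $n$ observations for parameters $\theta$ and $\vartheta$ is at most $n\|\theta-\vartheta\|^2$. Finite-horizon probabilities are therefore continuous in $\theta$. For each ball $O$ in a countable base of $D^\circ$ and each integer $p\ge1$, the set
$$\big\{\theta\in D^\circ:\ \mathbb P_\theta(\hat\theta_n\in O\text{ for some }n\ge p)>1-1/p\big\}$$
is thus open, and it contains $Z$. The intersection of these sets is a dense $G_\delta$. For $\theta$ in this intersection, the estimates a.s. visit every $O$ infinitely often. ∎

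### E. Proof of Corollary 1

The function $G$ is the convolution of a bounded, nonconstant, nondecreasing function with the Gaussian density. So $G'$ is continuous and positive, and Assumptions 1–3 hold. If (5) holds, Theorems 1 and 2 provide the estimator. If (5) fails, Theorem 3 shows that an estimator with the stated consistency is not self-convergent. ∎

## V. AN EXAMPLE

Take the sensor and noise from the simulation in [1], namely $L=l=0$, $U=u=15$ and $N(0,1)$ noise. Let $m=2$ and $\theta=(0,1)^T$. Apply $\phi_k=(0,1)^T$ at the times $t_j=\lceil\exp(j^2)\rceil$, $j\ge20$, and $\phi_k=(1,0)^T$ otherwise.

Here $\lambda(n)\sim\sqrt{\log n}$. By Theorem 2, Algorithm 1 with $h(t)=\sqrt t$ is strongly consistent.

Now run the weighted algorithm of [1] from $\hat\theta_0=0$ and $P_0=I$. Its gain matrix remains diagonal and at most $I$, its scalar gain $\beta_k$ is at most $1$, and its weight at time $t_j$ is at least $j^2$. Its second coordinate changes only at these times, each time by at most $15/j^2$. The total change is at most $15/19<1$. That algorithm is therefore inconsistent on every sample path, for every $\delta>0$.

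## VI. CONCLUSIONS

For bounded inputs, self-convergence is compatible with logarithmic regret and with the Lai–Wei error bound under arbitrary feedback. It does, however, restrict what can be learned in open loop. In the Gaussian setting of Corollary 1, the restriction is described exactly by the integral test (5).

Unlike the algorithm of [1], Algorithm 1 stores past data and uses projections, and no claim is made about its computational efficiency. Whether a recursion with fixed memory can achieve the same guarantees remains open.

## REFERENCES

[1] L. Zhang and L. Guo, Adaptive identification under saturated output observations with possibly correlated and unbounded input signals, *Proc. 62nd IEEE Conference on Decision and Control*, 2023.

[2] L. Zhang, Y. Zhao, and L. Guo, Identification and adaptation with binary-valued observations under non-persistent excitation condition, *Automatica*, vol. 138, 2022.

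[3] L. Zhang and L. Guo, Adaptive identification with guaranteed performance under saturated-observation and non-persistent excitation, arXiv:2207.02422.

[4] L. Guo, Self-convergence of weighted least-squares with applications to stochastic adaptive control, *IEEE Transactions on Automatic Control*, vol. 41, pp. 79–89, 1996.

[5] L. Zhang, B. Wahlberg, and S. Zhang, Stochastic adaptive control for systems with nonlinear parameterization: Almost sure stability and tracking, arXiv:2604.06980, 2026.

[6] T. L. Lai, H. Robbins, and C. Z. Wei, Strong consistency of least squares estimates in multiple regression II, *Journal of Multivariate Analysis*, vol. 9, 1979.

[7] K. Chen, I. Hu, and Z. Ying, Strong consistency of maximum quasi-likelihood estimators in generalized linear models with fixed and adaptive designs, *Annals of Statistics*, vol. 27, 1999.

[8] T. L. Lai and C. Z. Wei, Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems, *Annals of Statistics*, vol. 10, pp. 154–166, 1982.

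[9] P. R. Kumar, Convergence of adaptive control schemes using least-squares parameter estimates, *IEEE Transactions on Automatic Control*, vol. 35, 1990.

[10] K. Nassiri-Toussi and W. Ren, On the convergence of least squares estimates in white noise, *IEEE Transactions on Automatic Control*, vol. 39, 1994.

[11] T. Lattimore, A lower bound for linear and kernel regression with adaptive covariates, *Proc. Conference on Learning Theory*, 2023.

[12] A. Mikusheva and L. Sun, Inference with many weak instruments, *Review of Economic Studies*, vol. 89, 2022.

[13] L. Faury, M. Abeille, K.-S. Jun, and C. Calauzènes, Jointly efficient and optimal algorithms for logistic bandits, *Proc. AISTATS*, 2022.

[14] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer, 2003.

[15] H. F. Chen and L. Guo, *Identification and Stochastic Adaptive Control*, Birkhäuser, 1991.

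[16] D. A. Freedman, On tail probabilities for martingales, *Annals of Probability*, vol. 3, pp. 100–118, 1975.

[17] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952.
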